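# Imitating Low-Regret Trajectories Unlearns Exploration Unless the Ranking Is Noisy

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative Regret-Minimization Fine-Tuning (Iterative RMFT) trains a decision-making agent by sampling $L$ trajectories per task and imitating the $k$ with the lowest regret. Its purpose is to produce a no-regret learner without an expert to copy. We determine whether it does so in stochastic bandits, for finite $L$, unlimited training tasks, and an unrestricted policy class.

When trajectories are ranked by their exact regret, it fails. For a broad class of priors, every $k<L$, and every initialization with probabilities bounded below, the iterates have linear regret on average, on the training distribution itself. The same holds for GRPO-style normalized weights. With three arms, $L=10$ and $k=1$, the agent never pulls the best arm in at least a third of its episodes, on average over training. For large $L$, every late iterate fails.

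When trajectories are instead ranked by their noisy realized regret, the same procedure is no-regret on average. Finally, we quantify the noise required. Randomized selection at temperature $s$ is no-regret exactly when $s$ diverges with the horizon $T$. On an explicit prior, its regret is $T/s$ up to a logarithmic factor for $1\le s\le T$.

## 1 Introduction

Large language models often explore poorly, even in multi-armed bandits (Krishnamurthy et al., 2024). Park et al. (2025) proposed to correct this by self-imitation. Their method, Iterative RMFT, repeatedly fine-tunes a model on its own lowest-regret trajectories. It needs no teacher algorithm and only a supervised fine-tuning interface.

Their experiments show improved exploration. Their theorem, however, treats full-information feedback and a single regression onto the best decision in hindsight. It involves neither exploration nor iteration. This leaves open the question behind the method: *does repeatedly imitating one's own lowest-regret trajectories produce a no-regret bandit algorithm?*

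The answer depends on a choice that they make for computational convenience. Some of their experiments rank trajectories by *exact* regret, computed from the arm means. Others use *realized* regret, computed from sampled rewards. The two scores have the same expectation, but they lead to opposite outcomes.

1. **Exact regret yields linear regret.** This holds for every bounded weighting rule that favors the winner of a group by a fixed amount (Theorem 1). For $L/k$ larger than the number of arms, we bound explicitly how often the agent never tries a second arm (Theorem 2).
2. **Realized regret yields sublinear regret.** This holds for every $k<L$ (Theorem 3).
3. **Selection noise controls the transition.** Softmin selection on exact regret is no-regret if and only if its temperature diverges. At temperature $T$ it is within a constant factor of Bayes-optimal (Theorem 4).

The failure has a simple source. A no-regret learner must pay an exploration cost that grows with the horizon. A policy that explores briefly and then commits usually pays less, so it wins most comparisons. Its occasional linear loss costs it only one comparison. Noise in the ranking hides the small savings while leaving the large losses visible.

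Proving this requires control of a dynamic whose objective changes at every iteration. We assume neither convergence nor a small step size.

**Roadmap.** Section 2 gives the setting. Section 3 defines the training procedure and states the inequality behind all our results. Sections 4, 5 and 6 treat exact regret, realized regret and softened selection. Proofs are in the appendix.

### 1.1 Related Work

**Post-Training for Decision-Making.** Park et al. (2024) train Transformers by differentiating a regret loss. Park et al. (2025) replace differentiation by selection and imitation. Chen et al. (2025) observe experimentally that PPO and expert distillation can lower average regret while making agents more likely to abandon the best arm. We prove a failure of this kind for self-imitation.

**Imitating Successful Trajectories.** For a fixed weight function, our update is reward-weighted regression (Dayan and Hinton, 1997), also called success conditioning. It improves the policy (Russo, 2026) and converges to an optimum (Štrupl et al., 2022; Brun and Sun, 2026). These convergence results use monotone improvement of a fixed objective, which within-task ranking does not provide. Brun and Sun also multiply the update across iterations and apply the AM–GM inequality. Our Lemma 1 combines that device with a martingale identity, so that it applies to changing weights. Yang et al. (2024) relate iterated best-of-$N$ distillation to a win-rate game, for single-turn tasks whose reward is determined by the prompt and response.

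**Learning from Comparisons vs. Maximizing Reward.** These objectives are known to differ. Examples include competition between algorithms (Immorlica et al., 2011), preferences with hidden context (Siththaranjan et al., 2024), GRPO normalization (Bereket and Leskovec, 2025), return thresholding (Russo, 2026), and top-$k$ filtering (de Vries et al., 2026). Gölz et al. (2025) show that the equilibrium of Bradley–Terry comparisons loses a utility factor of the order of the inverse temperature. That is a static counterpart of the factor $1+T/s$ in Theorem 4. Our results concern the training iterates, and Theorems 1 and 2 hold for standard priors rather than specially constructed ones.

**Failures of Exploration.** Aridor et al. (2020) show that competition for users can favor greedy bandit algorithms. Ortega et al. (2021) explain how imitating a demonstrator with hidden information leads a model to treat its own actions as evidence, which resembles the large-$L$ regime of Theorem 2. Our Claim 1 is a Bayesian form of the change-of-measure argument of Lai and Robbins (1985).

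## 2 Preliminaries

### 2.1 Decision-Making Environments

**Multi-Armed Bandits.** There are $d\ge2$ arms. A *scenario* $\theta=(\theta_1,\dots,\theta_d)$ is drawn from a prior that does not depend on the horizon $T$, and is hidden from the agent. Arm $a$ gives independent rewards in $[0,1]$ with law $P_{\theta_a}$ and mean $\mu_a$. Write $\mu^*=\max_a\mu_a$ and $\Delta_a=\mu^*-\mu_a$. Each theorem states which of the following assumptions it uses.

- **(A1)** The $\theta_a$ are i.i.d. with law $\rho$, and $\mu_a$ has a continuous distribution function $F$.
- **(A2)** The laws $P_\phi$ have strictly positive, jointly measurable densities with respect to a common probability measure.

Bernoulli arms with uniform means satisfy both. After rescaling, so do the clipped Gaussian and Gamma processes of Park et al. (2025). Their Uniform process satisfies (A1).

**Responses.** The agent produces responses in a fixed finite set $\mathcal Y$, such as token strings of bounded length. Each response $y$ is parsed into a distribution $p_y$ over arms. It is *pure for $a$* if $p_y(a)=1$, and we assume that every arm has a pure response. This covers action outputs, distributional outputs and reasoning text.

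In round $t$, a policy $\pi$ draws $Y_t\sim\pi(\cdot\mid H_{t-1})$. Then $A_t\sim p_{Y_t}$ is pulled and $R_t\sim P_{\theta_{A_t}}$ is observed. The history is $H_t=(Y_u,A_u,R_u)_{u\le t}$, and $H=H_T$. The symbols $\mathbb P_\pi$ and $\mathbb E_\pi$ include the draw of $\theta$.

### 2.2 Performance Metric: Regret

The *exact regret* and the *realized regret* of a trajectory are
$$
X=\sum_{t=1}^T\sum_{a=1}^d p_{Y_t}(a)\Delta_a,\qquad \widehat X=T\mu^*-\sum_{t=1}^TR_t .
$$
Both have expectation $\mathrm{Reg}_T(\pi)$, the Bayesian regret. *No-regret* means that this is $o(T)$. We also use two measures of exploration:
$$
\mathrm{Stuck}(\pi)=\mathbb P_\pi(\text{only one arm is ever pulled}),\qquad
\mathrm{Fail}(\pi)=\mathbb P_\pi(\text{the best arm is never pulled}).
$$
The second is the suffix-failure frequency of Krishnamurthy et al. (2024), measured from round one.

## 3 Meta Algorithm: Group-Weighted Self-Imitation

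A *weighting rule* is a measurable, permutation-equivariant map $W:\mathbb R^L\to[0,L]^L$ with $\sum_lW_l=L$, where $L\ge2$. We call it *selective*, with parameters $\gamma>0$ and $\omega\ge0$, if:

- **(S1)** $W_1(x)\ge1$ whenever $x_1\le x_l$ for all $l$.
- **(S2)** $W_1(x)\ge1+\gamma$ whenever $x_1+\omega<x_l$ for all $l\ge2$.

We consider only selective rules. There are three main examples.

- **Top-$k$**, for $1\le k<L$. Here $W_l$ is $L/k$ times the probability that $x_l$ is among the $k$ lowest scores, with ties broken uniformly. This is Iterative RMFT. It has $\gamma=L/k-1$ and $\omega=0$.
- **Normalized advantages.** Let $e_l=(\bar x-x_l)/\mathrm{sd}(x)$, with $e=0$ if all scores agree. Set $W_l=1+\eta e_l$, where $0<\eta\le(L-1)^{-1/2}$. A vector with mean zero and mean square one has $|e_l|\le\sqrt{L-1}$ and $\max_le_l\ge1/\sqrt{L-1}$. So we may take $\gamma=\eta/\sqrt{L-1}$ and $\omega=0$. At the current policy, the resulting gradient is proportional to that of unregularized GRPO (Shao et al., 2024).
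- **Softmin at temperature $s>0$.** Here $W_l=Le^{-x_l/s}/\sum_je^{-x_j/s}$. We may take any $\omega\ge s$, with $1+\gamma=L/(1+(L-1)/e)$.

> **Algorithm 1.** Fix a score $S\in\{X,\widehat X\}$, a rule $W$, and an initial policy $\pi_0$. For $n=0,1,\dots$:
>
> 1. Draw $\theta$ and $L$ conditionally independent trajectories of $\pi_n$.
> 2. Give trajectory $l$ the weight $W_l(S^1,\dots,S^L)$.
> 3. Let $\pi_{n+1}$ maximize the expected weighted log-likelihood of the responses over all policies.

We assume that $\pi_0(y\mid h)\ge\pi_{\min}>0$, and put $\Lambda=T\log(1/\pi_{\min})$. This allows a no-regret initialization, such as a no-regret algorithm that gives a uniformly random response with probability $1/T^2$ in each round.

Let $w_\pi(\theta,H)$ be the expected weight of $H$ against $L-1$ independent *rivals* drawn from $\pi$ in scenario $\theta$. By symmetry, $\mathbb E_\pi[w_\pi]=1$. Write
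$$
w_n=w_{\pi_n},\qquad V_n(h)=\mathbb E_{\pi_n}[w_n\mid h],\qquad Q_n(h,y)=\mathbb E_{\pi_n}[w_n\mid h,y].
$$
The maximizer in the last step is the conditional law of the response in the weighted data:
$$
\pi_{n+1}(y\mid h)=\pi_n(y\mid h)\,\frac{Q_n(h,y)}{V_n(h)}. \tag{1}
$$

If $S'$ is a rival's score, (S1) gives $w_n\ge\mathbb P(S'\ge S\mid\theta,H)^{L-1}$. This is almost surely positive, because $S$ and $S'$ are i.i.d. given $\theta$. We may therefore take every $\pi_n$ to be strictly positive. Statements about histories hold almost surely under $\pi_0$, and hence under every policy.

For a sequence $(x_n)$, write
$$
\operatorname{avg}x_n=\frac1N\sum_{n<N}x_n,\qquad \operatorname{GM}x_n=\Big(\prod_{n<N}x_n\Big)^{1/N}.
$$
Thus $\operatorname{avg}\mathrm{Reg}_T(\pi_n)$ is the regret of a uniformly random checkpoint. Let $\mathbb E_\sigma[\,\cdot\mid h]$ denote expectation when $\theta$ has its posterior law given $h$ and the policy $\sigma$ plays the remaining rounds.

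**Lemma 1.** *For every policy $\sigma$, every $N\ge1$, and almost every history $h$,*
$$
\mathbb E_\sigma[\operatorname{GM}w_n\mid h]\ \le\ \mathbb E_\sigma[\operatorname{GM}V_n(H)\mid h]\ \le\ e^{\Lambda/N}\operatorname{GM}V_n(h). \tag{2}
$$
*At the empty history, the right side is $e^{\Lambda/N}$. Moreover,*
$$
\pi_N(y\mid h)\le e^\Lambda\left(\frac{\operatorname{GM}Q_n(h,y)}{\mathbb E_\sigma[\operatorname{GM}w_n\mid h]}\right)^N. \tag{3}
$$

So no fixed policy can keep a geometric-mean advantage over the iterates. The proof is in Appendix B.

## 4 Training with Exact Regret

### 4.1 Every Selective Rule Has Linear Regret

Let $\sigma_m$ be the explore-then-commit policy. Using pure responses, it pulls each arm $m$ times and then keeps the empirically best arm.

**Theorem 1.** *Assume (A1) and (A2). Run Algorithm 1 with exact regret and any selective rule. There are positive constants $c$, $C$ and $m$, depending only on the prior, the response set, $L$, $\gamma$ and $\omega$, with the following properties.*

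*(a) For every $T$, every $\pi_0$, and every $N\ge5\Lambda/\log(1+\gamma)$,*
$$
\operatorname{avg}\mathrm{Reg}_T(\pi_n)\ge cT .
$$

*(b) For every $T\ge dm$ and every policy $\pi$,*
$$
\mathbb E_{\sigma_m}[w_\pi]\ge1+\frac\gamma2-C\,\frac{\mathrm{Reg}_T(\pi)}T .
$$

Since regret is at most $T$, part (a) implies that at least a fraction $c/2$ of the checkpoints have regret at least $cT/2$. This holds even when training starts from a no-regret policy.

Part (b) does not involve the optimizer. It says that one fixed policy has a constant advantage over every no-regret policy. Hence any training method that drives the average advantage $\operatorname{avg}\mathbb E_{\sigma_m}[w_{\pi_n}]-1$ below $\gamma/4$ has linear average regret.

Part (a) does not follow from (b) alone, because rare iterations with tiny weights could dominate the geometric mean in (2). The main step of the proof excludes this. It bounds the posterior expected weight of a typical committed trajectory from below, uniformly over all rival policies and all horizons. See Appendix C.

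### 4.2 An Explicit Bound on the Loss of Exploration

For top-$k$ selection with $L/k>d$, we obtain constants that do not depend on the prior or the horizon. For $\zeta\in(0,1)$, define
$$
\Gamma(\zeta)=\int_{\zeta^{1/d}}^1(1-u^{d-1})\,du=1-\zeta^{1/d}-\frac{1-\zeta}d>0 .
$$

**Theorem 2.** *Assume (A1). Run Algorithm 1 with exact regret and top-$k$ selection, for any $T$ and $\pi_0$.*

*(a) Suppose $L/k>d$. Let $\zeta\in(0,1)$ solve $\zeta=\exp\big(-\frac{L}{kd}(1-\zeta)\big)$. Then*
$$
\liminf_{N\to\infty}\operatorname{avg}\mathrm{Stuck}(\pi_n)\ge1-\zeta^{1/d},\qquad
\liminf_{N\to\infty}\operatorname{avg}\mathrm{Fail}(\pi_n)\ge\Gamma(\zeta).
$$

*(b) Suppose $k=1$, $L\ge16d$, and $\zeta':=28\,dL\,e^{-L/(2d)}<1$. Then, without averaging,*
$$
\liminf_{N\to\infty}\mathrm{Stuck}(\pi_N)\ge1-(\zeta')^{1/d},\qquad
\liminf_{N\to\infty}\mathrm{Fail}(\pi_N)\ge\Gamma(\zeta').
$$

Park et al. (2025) use $d=3$, $k=1$ and $L\in\{5,10\}$. For these values, part (a) gives the following long-run averages.

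| $L$ | $\zeta$ | Never tries a second arm | Never pulls the best arm |
|---|---|---|---|
| 5 | $\approx0.324$ | at least 31% | at least 8% |
| 10 | $\approx0.041$ | at least 65% | at least one third |

A failure probability of $\Gamma$ forces regret at least $g\Gamma T/2$. Here $g>0$ is any number such that the smallest positive gap is below $g$ with probability at most $\Gamma/2$.

As $L\to\infty$, the bounds in part (b) tend to $1$ and $1-1/d$. These are the values for an agent that picks an arm blindly and keeps it. The proof is in Appendix D.

## 5 Training with Realized Regret

We now keep top-$k$ selection and change only the score.

**Theorem 3.** *Take any prior under which, almost surely, the best arm is unique and its reward has positive variance. Fix $1\le k<L$, and run Algorithm 1 with realized regret and top-$k$ selection. For each $T$, choose any $\pi_0$ and $N$ such that $\Lambda/N\to0$ as $T\to\infty$. Then*
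$$
\operatorname{avg}\mathrm{Reg}_T(\pi_n)=o(T).
$$

Assumptions (A1) and (A2) imply the hypothesis. Indeed, (A1) rules out ties. Under (A2), if one reward law were a point mass, all would be the same point mass, contradicting (A1). So on every prior covered by Theorem 1, replacing the exact score by its unbiased noisy estimate changes the regret from linear to sublinear.

Reward noise has order $\sqrt T$. It hides an exploration cost of $o(\sqrt T)$ but cannot hide a linear loss. The proof, in Appendix E, allows the policy to react to this noise in any way.

## 6 Training with Softened Selection

Noise can also be added deliberately. Softmin selection at temperature $s$ is top-1 selection after independent Gumbel noise of scale $s$ is subtracted from each score. It therefore still needs only supervised fine-tuning on one trajectory per group. We identify $s=0$ with top-1 selection.

**Theorem 4.** *Run Algorithm 1 with exact regret and softmin selection.*

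*(a) For every prior and every $s>0$,*
$$
\operatorname{avg}\mathrm{Reg}_T(\pi_n)\le3\Big(1+\frac Ts\Big)\inf_\sigma\mathbb E_\sigma[\min(X,s)]+2(T+s)\big(e^{\Lambda/N}-1\big).
$$

*(b) Assume (A1) and (A2), and use temperature $s_T$ at horizon $T$. Then $\limsup_{N\to\infty}\operatorname{avg}\mathrm{Reg}_T(\pi_n)=o(T)$ if and only if $s_T\to\infty$.*

*(c) For each $L$, there is a prior on two two-armed scenarios, with the arms as responses, such that for all $T$, all $s\ge0$ and all $\pi_0$,*
$$
\liminf_{N\to\infty}\mathrm{Reg}_T(\pi_N)\ge\frac{T-\log_2(1+4s)}{800L^2(1+4s)} .
$$
*On this prior, $\limsup_{N\to\infty}\operatorname{avg}\mathrm{Reg}_T(\pi_n)=O\big((T/s)\log(2+s)\big)$ for $1\le s\le T$.*

Taking $s=T$ in part (a) gives long-run regret at most six times the Bayes-optimal regret, for every prior and already for $L=2$. Part (c) shows that polylogarithmic regret can require a temperature of order $T/\mathrm{polylog}\,T$. The proof is in Appendix F.

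## 7 Conclusion, Limitations, and Future Directions

Self-imitation can produce a no-regret bandit algorithm, but the precision of the ranking matters. Exact ranking eventually removes the exploration that no-regret learning requires. Independent reward noise, or a diverging selection temperature, restores it.

We analyze exact fitting with unlimited scenarios and no regularization toward a reference model. The bounds require a number of iterations of order at least $\Lambda$. They are therefore consistent with the gains that Park et al. (2025) observe after three to five iterations of LLM training. Only Theorem 2(b) and the lower bound in Theorem 4(c) control every late iterate. The other results on the dynamics concern averages over checkpoints.

Theorem 3 gives no rate, and it uses independent reward draws across the rollouts of a group. Theorem 4 suggests a rate near $\sqrt T$ for regular priors, which we have not proved. Shared reward draws and restricted model classes also remain open.

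## Appendix A: Additional Notation

We generate each trajectory from *stacks*. Given $\theta$, each arm has an infinite stack of i.i.d. rewards, and a pull reads the next entry. Independent auxiliary randomness generates the responses and the arm draws. Different trajectories use conditionally independent stacks.

The posterior of $\theta$ given a history does not depend on the policy. Neither does the law of $(A_t,R_t)$ given $(H_{t-1},Y_t)$.

Let $\alpha>0$ be the smallest positive value of $p_y(a)$, and let $\Delta_{\min}$ be the smallest positive gap. Let $\theta_{-i}=(\theta_j)_{j\ne i}$. The policy $\sigma^i$ always gives a pure response for arm $i$.

Under (A1), the first response is independent of $\theta$ and the arms are exchangeable. Hence every policy satisfies
$$
\mathrm{Reg}_T(\pi)\ge\mathbb E\Delta_1>0,\qquad \mathbb P_\pi(X=0)\le1/d. \tag{4}
$$

## Appendix B: Omitted Proof of Lemma 1

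Let $h$ have length $t$, and define
$$
Z_n=\prod_{u=t+1}^T\frac{V_n(H_u)}{Q_n(H_{u-1},Y_u)} .
$$
Under every policy, the $u$-th factor has conditional mean one given $(H_{u-1},Y_u)$. Thus $\mathbb E_\sigma[Z_n\mid h]=1$. By (1),
$$
\frac{V_n(H)}{V_n(h)}=Z_n\prod_{u=t+1}^T\frac{\pi_{n+1}(Y_u\mid H_{u-1})}{\pi_n(Y_u\mid H_{u-1})}.
$$
Multiply over $n<N$. The policy ratios telescope to at most $\pi_{\min}^{-T}=e^\Lambda$. By AM–GM,
$$
\operatorname{GM}V_n(H)\le e^{\Lambda/N}\cdot\operatorname{GM}V_n(h)\cdot\operatorname{avg}Z_n .
$$
Taking expectations gives the second inequality in (2). The first follows from $V_n(H)=\mathbb E[w_n\mid H]$ and the concavity of the geometric mean.

Finally, (1) gives $\pi_N(y\mid h)\le\big(\operatorname{GM}Q_n(h,y)/\operatorname{GM}V_n(h)\big)^N$. Together with (2), this is (3). ∎

## Appendix C: Omitted Proof of Theorem 1

We use two claims, which are proved after the main argument.

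**Claim 1.** *For all $x,\delta>0$ there is $C_1<\infty$ such that, for every $T$ and $\pi$,*
$$
\mathbb P_\pi(X\le x)\le\delta+C_1\,\mathrm{Reg}_T(\pi)/T .
$$

**Claim 2.** *For all $m\ge1$ and $\varepsilon>0$ there is $b\in(0,1)$ with the following property. For every $T\ge dm$, there is a set $\mathcal G$ of trajectories with $\mathbb P_{\sigma_m}(\mathcal G)\ge1-\varepsilon$, on which $\mathbb E[w_\pi\mid H]\ge b$ for every policy $\pi$.*

**Step 1. Choosing the comparator.** Put $\kappa=\frac15\log(1+\gamma)$. Choose $\varepsilon>0$ with
$$
1-3\varepsilon\ge e^{-\kappa},\qquad \varepsilon^2\le\frac{\gamma}{4(1+\gamma)}.
$$
The best arm is almost surely unique. By the law of large numbers, we can choose $m$ so that $\sigma_m$ commits to a wrong arm with probability at most $\varepsilon^2$. When it commits correctly, $X\le dm$.

For a trajectory $H$ of $\sigma_m$, let $\mathrm{err}(H)$ be the posterior probability that its commitment is wrong. Let $q_\pi(H)=\mathbb P(X'\le dm+\omega\mid H)$, where $X'$ is the exact regret of a rival drawn from $\pi$. By (S2) and a union bound,
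$$
\mathbb E[w_\pi\mid H]\ge(1+\gamma)\big(1-\mathrm{err}(H)-Lq_\pi(H)\big). \tag{5}
$$
Also $\mathbb E_{\sigma_m}q_\pi(H)=\mathbb P_\pi(X\le dm+\omega)$. Take expectations in (5) and apply Claim 1 with $\delta=\gamma/(4L(1+\gamma))$. This proves part (b).

**Step 2. Bounding the geometric mean.** Take $b$ from Claim 2, and set
$$
\varphi=\frac{\kappa}{4\kappa+\log(1/b)},\qquad \delta_0=\frac{\varepsilon^2\varphi}{L}.
$$
Let $T\ge dm$, and suppose for contradiction that $\operatorname{avg}\mathbb P_{\pi_n}(X\le dm+\omega)\le\delta_0$.

Call an index $n<N$ *bad for $H$* if $Lq_{\pi_n}(H)>\varepsilon$. By Markov's inequality, the expected fraction of bad indices is at most $\varepsilon\varphi$. Hence each of the following events has probability at least $1-\varepsilon$ under $\sigma_m$:

- the fraction of bad indices is at most $\varphi$;
- $\mathrm{err}(H)\le\varepsilon$;
- $H\in\mathcal G$.

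On their intersection, $V_n(H)\ge b$ for all $n$. By (5), $V_n(H)\ge(1+\gamma)(1-2\varepsilon)\ge e^{4\kappa}$ for all $n$ that are not bad. Therefore
$$
\operatorname{GM}V_n(H)\ge e^{4\kappa(1-\varphi)}b^{\varphi}=e^{3\kappa}.
$$
It follows that $\mathbb E_{\sigma_m}\operatorname{GM}V_n(H)\ge(1-3\varepsilon)e^{3\kappa}\ge e^{2\kappa}$. This contradicts (2), since $\Lambda/N\le\kappa$.

**Step 3. Converting to regret.** We have shown that $\operatorname{avg}\mathbb P_{\pi_n}(X\le dm+\omega)>\delta_0$. Claim 1 with $\delta=\delta_0/2$ gives
$$
\operatorname{avg}\mathrm{Reg}_T(\pi_n)\ge\frac{\delta_0T}{2C_1}.
$$
Horizons $T<dm$ are covered by (4), after decreasing $c$. ∎

**Proof of Claim 1.** Choose $g>0$ with $\mathbb P(\Delta_{\min}<g)\le\delta/2$, and put $K=\lceil x/(\alpha g)\rceil$. Let $E_i$ be the event that arms other than $i$ are pulled at most $K$ times in total. Each round with a suboptimal pull adds at least $\alpha\Delta_{\min}$ to $X$. Hence
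$$
\mathbb P_\pi(X\le x)\le\delta/2+\sum_i\mathbb P_\pi(E_i).
$$

Let $U_i$ consist of the first $K$ entries of every stack other than $i$. The event $E_i$ is determined by $U_i$, stack $i$ and the auxiliary randomness. So it is independent of $\theta_{-i}$ given $(\theta_i,U_i)$.

Let $D_i=\mathbb E[\Delta_i\mid\theta_i,U_i]$. By (A2), the conditional law of $\theta_{-i}$ is equivalent to $\rho^{d-1}$. Since $F(\mu_i)<1$ almost surely, we have $D_i>0$ almost surely. Choose $v>0$ with $\mathbb P(D_i<v)\le\delta/(2d)$. This choice does not depend on $T$ or $\pi$. For $T\ge2K$,
$$
\mathrm{Reg}_T(\pi)\ge\frac T2\,\mathbb E_\pi[\mathbf 1_{E_i}\Delta_i]=\frac T2\,\mathbb E_\pi[\mathbf 1_{E_i}D_i]\ge\frac{Tv}2\Big(\mathbb P_\pi(E_i)-\frac\delta{2d}\Big).
$$
Summing over $i$ proves the claim with $C_1=2d/v$. For $T<2K$, use (4) and enlarge $C_1$. ∎

**Proof of Claim 2.** Let $i$ be the arm to which $H$ commits, and condition on $(\theta_i,H)$. The conditional law $\nu$ of $\theta_{-i}$ is equivalent to $\rho^{d-1}$, and it depends only on the first $dm$ rewards. Almost surely $0<F(\mu_i)<1$.

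*Types of rivals.* For a rival with responses $Y'_t$, put $n_j=\sum_tp_{Y'_t}(j)$ for $j\ne i$. Let $|n|=\sum_{j\ne i}n_j$ and $M=(d-1)m$. Then
$$
X'-X=\sum_{j\ne i}(n_j-m)(\mu_i-\mu_j). \tag{6}
$$
The rival's *type* is the vector $n$ if $|n|\le2M$, and is $\infty$ otherwise.

Every response that is not pure for $i$ adds at least $\alpha$ to $|n|$. So at most $K=\lfloor2M/\alpha\rfloor$ such responses occur while the running total is at most $2M$. This has two consequences. First, the types lie in a finite set that does not depend on $T$. Second, the type is determined by the rival's stack $i$, its auxiliary randomness, and the first $K$ entries $U$ of its other stacks.

Thus $\mathbb P(\text{type}=\tau\mid\theta,U=u)=\psi_\tau(u)$ does not depend on $\theta_{-i}$, and $\sum_\tau\psi_\tau=1$.

*Every type can fail to beat $H$.* For each type $\tau$ we give a set $B_\tau$ of values of $\theta_{-i}$, of positive $\rho^{d-1}$-measure, on which all rivals of that type have $X'\ge X$.

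For $\tau=\infty$, let $B_\tau$ be the set where the differences $\mu_i-\mu_j$ are all positive and within a factor two of each other. There, (6) is at least
$$
2M\min_j(\mu_i-\mu_j)-M\max_j(\mu_i-\mu_j)\ge0 .
$$
The set has positive measure, because $\mu_i-\mu_j$ lies in some interval $(2^{-r-1},2^{-r}]$ with positive probability.

For a finite type $n$, let $B_n$ be the set where (6) is nonnegative. Summing (6) over the $d-1$ cyclic shifts of $\theta_{-i}$ gives
$$
(|n|-M)\sum_{j\ne i}(\mu_i-\mu_j).
$$
If $|n|\ge M$, this is nonnegative when all $\mu_j<\mu_i$. If $|n|<M$, it is nonnegative when all $\mu_j>\mu_i$. In both cases the shifts of $B_n$ cover a set of positive measure. Since $\rho^{d-1}$ is shift invariant, $B_n$ has positive measure.

*A uniform lower bound.* Let $f(u\mid\theta_{-i})>0$ be the density of $U$ with respect to the product reference measure $du$ from (A2). Put
$$
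G_\tau(u)=\int_{B_\tau}f(u\mid\theta_{-i})\,d\nu>0 .
$$
Then
$$
\mathbb P(X'\ge X\mid\theta_i,H)\ge\sum_\tau\int\psi_\tau G_\tau\,du\ge\int\min_\tau G_\tau\,du=:\beta>0 .
$$
The variable $\beta$ is a function of $\theta_i$ and the first $dm$ rewards. It does not depend on $T$ or $\pi$. By (S1) and Jensen's inequality,
$$
\mathbb E[w_\pi\mid H]\ge\mathbb E\big[\mathbb P(X'\ge X\mid\theta,H)^{L-1}\mid H\big]\ge\mathbb E[\beta\mid H]^{L-1}.
$$
Choose $v\in(0,1)$ with $\mathbb P(\beta<v)\le\varepsilon/2$, and let $\mathcal G=\{H:\mathbb P(\beta<v\mid H)\le1/2\}$. Markov's inequality gives $\mathbb P_{\sigma_m}(\mathcal G)\ge1-\varepsilon$. The claim holds with $b=(v/2)^{L-1}$. ∎

## Appendix D: Omitted Proof of Theorem 2

Call a trajectory *perfect* if $X=0$, that is, if all its responses are pure for the best arm. Put $z_n(\theta)=\mathbb P_{\pi_n}(X=0\mid\theta)$ and $\lambda=L/k$. We show that perfect trajectories become frequent, and then apply the following claim.

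**Claim 3.** *Let $\zeta\in(0,1)$. If a policy, or a mixture of policies, has $\mathbb P(X=0)\ge(1-\zeta)/d$, then $\mathrm{Stuck}\ge1-\zeta^{1/d}$ and $\mathrm{Fail}\ge\Gamma(\zeta)$.*

**Step 1. The weight of a perfect trajectory.** Given $\theta$, the number of perfect trajectories in a group is $B\sim\mathrm{Bin}(L,z)$, where $z=z_n(\theta)$. Their total weight is $\lambda\min(B,k)$. So the expected weight of a perfect trajectory is $\mathbb E\min(B,k)/(kz)$.

Since $\min(B,k)/k\ge1-(1-1/k)^B$, this weight is at least
$$
\frac{1-(1-z/k)^L}{z}\ \ge\ a(z):=\frac{1-e^{-\lambda z}}z=\int_0^\lambda e^{-tz}\,dt .
$$
The function $a$ is strictly decreasing. As a mixture of exponentials, it is log-convex.

**Step 2. Proof of part (a).** Apply (2) to $\sigma^i$, and keep only the event that $i$ is best. This event has probability $1/d$, so
$$
\mathbb E[\operatorname{GM}a(z_n)\mid i\text{ is best}]\le de^{\Lambda/N}.
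$$
Apply Jensen's inequality and average over $i$:
$$
\operatorname{avg}\mathbb E\log a(z_n)\le\log d+\Lambda/N. \tag{7}
$$
By log-convexity, $a(\operatorname{avg}\mathbb Ez_n)\le de^{\Lambda/N}$. The definition of $\zeta$ gives $a((1-\zeta)/d)=d$. Hence
$$
\liminf_{N\to\infty}\operatorname{avg}\mathbb Ez_n\ge(1-\zeta)/d .
$$
Claim 3 and continuity in $\zeta$ prove part (a).

**Step 3. Imperfect trajectories have small weight.** Now let $k=1$ and $\ell=L/d\ge16$. With $x=dz$, define
$$
\psi(z)=\log\frac{a(z)}d+dz-1=x-1-\log x+\log(1-e^{-\ell x}).
$$
By (4) and (7), $\operatorname{avg}\mathbb E\psi(z_n)\le\Lambda/N$. We bound $\psi$ in three ranges.

- If $x\ge1/2$, then $\psi\ge-2e^{-\ell/2}$.
- If $1/4\le x<1/2$, then $\psi\ge\log2-\frac12+\log(1-e^{-4})>\frac16$.
- If $x<1/4$, then monotonicity of $a$ gives $\psi\ge\log\big(4(1-e^{-4})\big)-1>\frac16$.

Therefore
$$
\operatorname{avg}\mathbb P\big(z_n<\tfrac1{2d}\big)\le12e^{-\ell/2}+6\Lambda/N .
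$$
An imperfect trajectory is selected only if all its rivals are imperfect. Its expected weight is thus at most $L(1-z_n)^{L-1}$. Let $D(\theta)=\operatorname{avg}L(1-z_n(\theta))^{L-1}$. Since $(1-\frac1{2d})^{L-1}\le\frac43e^{-\ell/2}$, for all large $N$ we have
$$
\mathbb ED\le14Le^{-\ell/2}=\frac{\zeta'}{2d}. \tag{8}
$$

**Step 4. Proof of part (b).** Fix $i$ and a large $N$. Let $\mathcal F_t$ be generated by the first $t$ entries of stack $i$. Define the martingales
$$
u_t=\mathbb P(i\text{ is best}\mid\mathcal F_t),\qquad D_t=\mathbb E[D\mid\mathcal F_t].
$$
Let $\tau_i$ be the first $t<T$ with $D_t>u_t/2$, and $\tau_i=\infty$ if there is none. By optional stopping and (8),
$$
\mathbb P(i\text{ is best},\ \tau_i<\infty)=\mathbb E[u_{\tau_i};\tau_i<\infty]\le2\,\mathbb ED\le\zeta'/d .
$$
So the event $\Omega_i=\{i\text{ is best},\ \tau_i=\infty\}$ has probability at least $(1-\zeta')/d$. On this event, $u_t>0$ almost surely.

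On $\Omega_i$, consider a history $h$ of length $1\le t<T$ whose responses are all pure for $i$. A response $y$ that is not pure for $i$ makes the trajectory imperfect, whichever arm is best. Hence
$$
\operatorname{GM}Q_n(h,y)\le\operatorname{avg}Q_n(h,y)\le D_t\le u_t/2 .
$$
On the other hand, (S1) gives $\mathbb E_{\sigma^i}[\operatorname{GM}w_n\mid h]\ge u_t$. By (3), $\pi_N(y\mid h)\le e^\Lambda2^{-N}$.

At the empty history $V_n=1$. So (1) and (8) show that a first response that is pure for no arm has probability at most $(\mathbb ED)^N\le2^{-N}$ under $\pi_N$.

The first response is independent of the events $\Omega_i$. A union bound over rounds and responses gives
$$
\mathbb P_{\pi_N}(X=0)\ge\frac{1-\zeta'}d-T|\mathcal Y|e^\Lambda2^{-N}.
$$
Let $N\to\infty$ and apply Claim 3. ∎

**Proof of Claim 3.** Let $C_i$ be the event that all responses are pure for $i$. Its probability given $\theta$ depends only on $\theta_i$. Define
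$$
r(u)=\sum_i\mathbb P(C_i\mid F(\mu_i)=u).
$$
The first response is independent of $\theta$, so $0\le r\le1$. The variable $F(\mu_i)$ is uniform, and given $\theta_i$, arm $i$ is best with probability $F(\mu_i)^{d-1}$. Therefore
$$
\mathbb P(X=0)=\int_0^1r\,u^{d-1}du,\qquad \mathrm{Stuck}\ge\int_0^1r\,du,\qquad \mathrm{Fail}\ge\int_0^1r\,(1-u^{d-1})\,du .
$$
Put $u_0=\zeta^{1/d}$ and $\tilde r=r-\mathbf 1_{\{u>u_0\}}$. The hypothesis says that $\int\tilde r\,u^{d-1}\ge0$. Also $\tilde r\,(u_0^{d-1}-u^{d-1})\ge0$ pointwise. Hence
$$
\int\tilde r\ \ge\ u_0^{1-d}\int\tilde r\,u^{d-1}\ \ge\ \int\tilde r\,u^{d-1}\ \ge\ 0 .
$$
Thus $\int\tilde r\ge0$ and $\int\tilde r\,(1-u^{d-1})\ge0$, which give the two conclusions. ∎

## Appendix E: Omitted Proof of Theorem 3

Fix $\varepsilon>0$. In Steps 1 and 2, also fix a scenario $\theta$ whose best arm $*$ has variance $v>0$. Let $\Phi$ be the standard normal distribution function. For a trajectory, let $J$ be the number of suboptimal pulls, and let $Z=-\widehat X/\sqrt{vT}$. Selection favors large $Z$. Put
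$$
f_n(\theta)=\mathbb P_{\pi_n}(J\ge\varepsilon T\mid\theta),\qquad F_n(z)=\mathbb P_{\pi_n}(Z<z\mid\theta).
$$

**Step 1. Bounding the score of an arbitrary policy.** Let $M_a(j)$ be the centered sum of the first $j$ entries of stack $a$. Write $g=\Delta_{\min}$, and define
$$
\xi=\max_{0\le j\le T}\Big[M_*(T-j)-M_*(T)-\frac{gj}4\Big]+\sum_{a\ne*}\sup_{j\ge0}\Big[M_a(j)-\frac{gj}4\Big].
$$
Each term is the maximum of a random walk with negative drift, after reversing time in the first. So the laws of $\xi$ are tight in $T$.

If arm $a$ is pulled $T_a$ times, then
$$
-\widehat X=M_*(T-J)+\sum_{a\ne*}\big(M_a(T_a)-T_a\Delta_a\big)\le M_*(T)+\xi-\frac{gJ}2 .
$$
The variable $(M_*(T)+\xi)/\sqrt{vT}$ does not depend on the policy, and it converges in law to a standard normal. Dropping the term $gJ/2$ gives $F_n(z)\ge\Phi(z)-o(1)$. Restricting to the event $J\ge\varepsilon T$ gives $F_n(z)\ge f_n-o(1)$. Thus
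$$
F_n(z)\ge\max\{\Phi(z),f_n\}-o(1) \tag{9}
$$
as $T\to\infty$, uniformly over policies and over $z$ in compact sets.

**Step 2. The weight of the comparator.** A trajectory is certainly selected if at most $k-1$ rivals score at least as well. Hence $w_n\ge\chi(F_n(Z))$, where
$$
\chi(u)=\frac Lk\,\mathbb P\big(\mathrm{Bin}(L-1,1-u)\le k-1\big).
$$
Since $k<L$, the function $\chi$ is continuous and strictly increasing on $[0,1]$, and positive on $(0,1]$. Each binomial term integrates to $1/L$, so $\int_0^1\chi=1$.

Use the comparator $\sigma_m$ with $m=\lfloor T^{1/4}\rfloor$. With probability tending to one, it commits to the best arm. In that case $|\widehat X+M_*(T)|\le dm=o(\sqrt T)$. So under $\sigma_m$, the law of $\Phi(Z)$ tends to the uniform law in Kolmogorov distance. We deduce that
$$
\mathbb E_{\sigma_m}[\operatorname{GM}w_n\mid\theta]\ge\int_0^1\operatorname{GM}\chi(\max\{u,f_n\})\,du-o(1), \tag{10}
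$$
uniformly over $N$ and the policies $\pi_n$.

To verify (10), restrict to $\Phi(Z)\in[\eta,1-\eta]$. There, (9) and uniform continuity of $\log\chi$ on $[\eta/2,1]$ give
$$
w_n\ge(1-o(1))\,\chi(\max\{\Phi(Z),f_n\})\quad\text{for all } n .
$$
The integrand in (10) is monotone in $u$ and bounded by $L$. So replacing the law of $\Phi(Z)$ by the uniform law costs $o(1)$, uniformly. The restriction costs at most $2L\eta$, and $\eta>0$ is arbitrary.

Define
$$
\Psi(f)=\int_0^f\chi(u)\log\frac{\chi(f)}{\chi(u)}\,du .
$$
This function is nondecreasing, and positive for $f>0$. Using $e^x\ge1+x$ in (10), we get
$$
\mathbb E_{\sigma_m}[\operatorname{GM}w_n\mid\theta]\ge1+\operatorname{avg}\Psi(f_n(\theta))-o(1).
$$

**Step 3. Averaging over scenarios.** All terms in the last display are bounded in terms of $L$ and $k$. Dominated convergence over $\theta$ and (2) give
$$
\operatorname{avg}\mathbb E\Psi(f_n)\le e^{\Lambda/N}-1+o(1)\longrightarrow0 .
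$$
For each $\delta\in(0,1)$ we have $f\le\delta+\Psi(f)/\Psi(\delta)$ on $[0,1]$. Hence $\operatorname{avg}\mathbb Ef_n\to0$. Finally,
$$
\operatorname{avg}\mathrm{Reg}_T(\pi_n)/T\le\varepsilon+\operatorname{avg}\mathbb Ef_n ,
$$
and $\varepsilon$ was arbitrary. ∎

## Appendix F: Omitted Proof of Theorem 4

**Step 1. Proof of part (a).** Put $f_n(\theta)=\mathbb E_{\pi_n}[1-e^{-X/s}\mid\theta]$. Let $X^2,\dots,X^L$ be the rivals' regrets. Using $X\ge0$, then Jensen's inequality, and then $L\ge2$,
$$
w_n\ge e^{-X/s}\,\mathbb E\bigg[\frac L{1+\sum_{l\ge2}e^{-X^l/s}}\,\bigg|\,\theta\bigg]
\ge\frac{e^{-X/s}}{1-(1-1/L)f_n}\ge e^{-X/s+f_n/2}. \tag{11}
$$
Write $\bar f=\operatorname{avg}f_n\le1$. Then
$$
\operatorname{GM}w_n\ge e^{-X/s}(1+\bar f/2)\ge1+\frac{\bar f}2-\frac32\cdot\frac{\min(X,s)}s .
$$
By (2), for every $\sigma$,
$$
\mathbb E\bar f\le\frac3s\,\mathbb E_\sigma[\min(X,s)]+2\big(e^{\Lambda/N}-1\big).
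$$
For $0\le x\le T$ we have $1-e^{-x/s}\ge x/(s+T)$. So $\operatorname{avg}\mathrm{Reg}_T(\pi_n)\le(s+T)\,\mathbb E\bar f$, which proves part (a).

**Step 2. Proof of part (b).** Suppose $s_T\to\infty$. Put $\bar s=\min(s_T,T)$ and $m=\lfloor\sqrt{\bar s}\rfloor$. Part (a) with $\sigma=\sigma_m$ bounds the long-run regret by
$$
\frac{6T}{\bar s}\,\mathbb E_{\sigma_m}[\min(X,\bar s)]\le6T\Big(\frac d{\sqrt{\bar s}}+\mathbb P(\sigma_m\text{ commits wrongly})\Big)=o(T).
$$
Conversely, suppose $s_T\le\omega$ along a subsequence. Along it, the rules are selective with common parameters. Theorem 1 then gives regret at least $cT$.

**Step 3. The prior for part (c).** Arm 1 always pays $1/4$. With probability $p=1/(200L^2)$ the scenario is *good*, and arm 2 is Bernoulli$(1/2)$. Otherwise it is *bad*, and arm 2 always pays $0$. The gap is $1/4$ in both cases.

Put $r=4s$ and $j=\lfloor\log_2(1+r)\rfloor$. Then
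$$
j\le r,\qquad \frac1{1+r}\le2^{-j}\le\frac2{1+r}.
$$
Consider the policy that plays arm 2, and switches to arm 1 for good if its first $j$ rewards are all zero. It has
$$
\mathbb E\min(X,s)\le j/4+ps2^{-j}\le j/4+1/2 .
$$
Part (a) now gives the stated upper bound. For the lower bound we may assume $j<T$.

**Step 4. The cost of one more pull.** Let $v_n(x)$ be the expected weight, in the bad scenario, of a trajectory with $x$ pulls of arm 2. It is nonincreasing in $x$. From now on write $f_n=f_n(\text{bad})$. We show that
$$
v_n(0)\ge e^{f_n/2},\qquad \frac1e\le v_n(j)\le L,\qquad v_n(j)-v_n(j+1)\ge\frac{1-f_n}{2e(1+r)}. \tag{12}
$$
Let $r>0$. The first two bounds follow from (11) and $j\le r$. For the third, let $J_l$ count the pulls of arm 2 by rival $l$, and put $B=\sum_{l\ge2}e^{(j-J_l)/r}$. The difference is the expectation of
$$
\frac L{1+B}-\frac L{1+Be^{1/r}}=\frac L{1+B}\cdot\big(1-e^{-1/r}\big)\cdot\frac{Be^{1/r}}{1+Be^{1/r}}\ge\frac1e\cdot\frac1{1+r}\cdot\frac{e^{-J_2/r}}2 .
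$$
Since $\mathbb Ee^{-J_2/r}=1-f_n$, this proves (12).

For $s=0$, fix the rivals' policy and let $r\downarrow0$. Then $j=0$, and (12) holds with $f_n=\mathbb P_{\pi_n}(X>0\mid\text{bad})$.

Applying (2) to $\sigma^1$ gives $(1-p)\exp(\operatorname{avg}f_n/2)\le e^{\Lambda/N}$. Hence $\operatorname{avg}f_n\le1/2$ for all large $N$.

**Step 5. Further exploration dies out.** Let $h$ be any history of length less than $T$ with exactly $j$ pulls of arm 2, all paying zero. Given $h$, the posterior odds of the good scenario are
$$
q=\frac{p\,2^{-j}}{1-p}\le\frac{4p}{1+r}.
$$
We have
$$
Q_n(h,2)\le\mathbb P(\text{bad}\mid h)\big(v_n(j+1)+qL\big),\qquad
\mathbb E_{\sigma^1}[\operatorname{GM}w_n\mid h]\ge\mathbb P(\text{bad}\mid h)\operatorname{GM}v_n(j).
$$
By AM–GM and (12), for large $N$ the ratio in (3) is at most
$$
\operatorname{avg}\frac{v_n(j+1)+qL}{v_n(j)}\le1-\frac1{4eL(1+r)}+eqL\le1-\frac{1}{L(1+r)}\Big(\frac1{4e}-\frac e{50}\Big).
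$$
The right side is a constant less than one. So $\pi_N(2\mid h)\to0$ at each of these finitely many histories.

With probability $p2^{-j}\ge p/(1+4s)$, the scenario is good and the first $j$ entries of stack 2 are zero. On this event, with probability tending to one, $\pi_N$ pulls arm 2 at most $j$ times. Its exact regret is then at least $(T-j)/4$. Therefore
$$
\liminf_{N\to\infty}\mathrm{Reg}_T(\pi_N)\ge\frac{p\,(T-j)}{4(1+4s)},
$$
which proves part (c). ∎
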